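# The Joint Distribution of Optimal Strategies in Correlated Symmetric Zero-sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A skew-symmetric matrix defines a symmetric zero-sum game. For many distributions of such matrices, the support of the optimal strategy is a uniformly random set of odd size. We determine how the optimal strategies of *two* random games on the same $n$ actions are related. We assume that the pairs of corresponding payoffs are i.i.d., symmetric about $0$, and have finite variance and correlation $\rho$, and that optimal strategies are almost surely unique. As $n\to\infty$, the two supports differ on a fraction $\theta/\pi$ of the actions and the two strategies are at total variation distance $\sin(\theta/2)$, where $\theta\in[0,\pi]$ solves $\rho(\sin\theta-\theta\cos\theta)=\pi(1-\rho)\cos\theta$. For normal payoffs with correlation $1-\varepsilon\to1$, the supports differ in asymptotically $(3\varepsilon/\pi^2)^{1/3}n$ actions provided that $n\varepsilon^{1/3}/\log n\to\infty$. They coincide with probability tending to $1$ if $n\varepsilon^{1/3}\to0$.

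**JEL Classification Codes:** C62, C72

## 1 Introduction

In a symmetric zero-sum game, both players choose from the same set of actions, and a skew-symmetric matrix records what each action wins against each other action. A randomized strategy is optimal if it loses to no action in expectation. When the actions are species, the support of an optimal strategy describes which species persist. When they are states of a driven bosonic system, it describes which states condense (Knebel et al., 2015). When they are candidates in an election, one may take as payoffs either the majority margins or only their signs. This leads to the essential set (Dutta and Laslier, 1999) and the bipartisan set (Laffond et al., 1993), respectively.

Brandl (2017) proved that the support is uniformly distributed over the sets of odd size whenever optimal strategies are unique and the distribution of games has a certain sign symmetry. His two leading examples are games with independent normal payoffs and uniformly random tournament games. The second example arises from the first by replacing every payoff with its sign. Thus, forgetting the magnitudes of the payoffs has no effect on the *distribution* of the support. What effect does it have on the support itself? The same question arises when the payoffs are measured with error or when all of them are reversed.

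In this paper we answer these questions for large games. Suppose that the pairs of corresponding payoffs in two games are i.i.d., symmetric about $0$, and have finite variance, and that optimal strategies are unique. We show that the limiting joint distribution of the probabilities in the two optimal strategies depends only on the correlation $\rho$ of the payoffs (Theorem 1). It is described by the angle $\theta\in[0,\pi]$ that solves
$$\rho\,(\sin\theta-\theta\cos\theta)=\pi(1-\rho)\cos\theta. \tag{1}$$
The fraction of actions that belong to exactly one of the two supports tends to $\theta/\pi$. The total variation distance between the strategies tends to $\sin(\theta/2)$. Some values are as follows.

| First game | Second game | $\rho$ | $\theta/\pi$ | $\sin(\theta/2)$ |
|---|---|---|---|---|
| random tournament | each edge reversed with probability $0.01$ | $0.98$ | $0.176$ | $0.273$ |
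| normal payoffs | their signs | $\sqrt{2/\pi}$ | $0.344$ | $0.515$ |
| normal payoffs | independent copy | $0$ | $0.5$ | $0.707$ |
| random tournament | all edges reversed | $-1$ | $0.570$ | $0.780$ |

So reversing one percent of the edges of a large random tournament moves more than a quarter of the probability in its optimal strategy. Yet $43\%$ of the bipartisan set is still chosen after reversing every edge.

The first row reflects a singularity of (1). For $\rho=1-\varepsilon$ we have $\theta\sim(3\pi\varepsilon)^{1/3}$, although the payoffs only move by about $\varepsilon^{1/2}$. For normal payoffs we show that this law, including its constant, remains valid when $\varepsilon$ tends to $0$ with $n$, as long as the predicted number of changed actions grows faster than $\log n$ (Theorem 2). If the predicted number tends to $0$, the support is unchanged with probability tending to $1$ (Proposition 5).

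The earlier work that we know of concerns a single game. Brandl's theorem extends a result of Fisher and Reeves (1995) on tournaments. Berg and Engel (1998) and Chawanya and Tokita (2002) studied large random games with methods from physics. For zero-sum games that are not symmetric, Cosson and Massoulié (2026) estimate the value. Closest to our setting is Zhou (2026), who treats a single matrix with i.i.d. symmetric entries of finite variance. He obtains limit laws for the support size, the value, and the probabilities in the optimal strategies. Like him, we test a strategy against a fresh action. Brandl et al. (2022) compare voting rules based on margins and on their signs, both axiomatically and by simulation. We are not aware of a previous limit law for the optimal strategies of two correlated games. Related questions are studied for spin glasses under the name of disorder chaos (Chatterjee, 2014), and cubic scaling laws appear in random combinatorial optimization (Aldous and Percus, 2003).

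The proof of Theorem 1 has two steps. Proposition 2 solves a damped version of the two games by adding one action. This is the leave-one-out method (see, e.g., El Karoui, 2018); similar complementarity problems are analyzed by Akjouj et al. (2023). Proposition 3 shows that the damped solution is close to the optimal strategy. Theorem 2 needs a different argument, because the effect to be measured vanishes. We write down the joint density of the two optimal strategies, in the spirit of McLennan's (2005) formula for the expected number of equilibria. Completing a square then bounds this density in terms of i.i.d. pairs of normal variables (Proposition 4).

## 2 Preliminaries

Let $N=\{1,\dots,n\}$. A *game* is a skew-symmetric matrix $G\in\mathbb R^{N\times N}$, and $G_T$ is its restriction to $T\subseteq N$. A probability vector $p$ is *optimal* if $Gp\le0$. The distance between two strategies is $d(p,p')=\frac12\sum_j|p_j-p'_j|$.

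We write $|v|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The positive and negative parts $t_+=\max(t,0)$ and $t_-=\max(-t,0)$ are applied to vectors coordinatewise. The symbols $O_P$ and $o_P$ denote boundedness and convergence to $0$ in probability. By $W_2$ we denote the quadratic Wasserstein distance, which metrizes weak convergence together with convergence of second moments.

A distribution of games is *symmetric* if it is invariant under $G\mapsto DGD$ for all diagonal matrices $D$ with diagonal entries $\pm1$. It is *regular* if the optimal strategy is almost surely unique.

**Proposition 1** (Brandl, 2017). *For a symmetric and regular distribution, the support $S$ of the optimal strategy $p$ is uniformly distributed over the subsets of $N$ of odd size. Moreover, almost surely $(Gp)_j<0$ for all $j\notin S$.*

In particular, $|S|=n/2+O_P(\sqrt n)$.

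Let $Z,Z'$ be jointly normal, each standard, with correlation $r=\cos\varphi$, where $\varphi\in[0,\pi]$. We may write $Z=L\cos\omega$ and $Z'=L\cos(\omega-\varphi)$, where $\omega$ is a uniform angle and $L^2$ is an independent exponential variable with mean $2$. Integration gives
$$\mathbb P(ZZ'<0)=\frac\varphi\pi,\qquad \mathbb E(ZZ')_-=\mu(\varphi):=\frac{\sin\varphi-\varphi\cos\varphi}{\pi},\qquad 2\,\mathbb E Z_+Z'_+=\kappa(r):=r+\mu(\varphi). \tag{2}$$
The function $\kappa$ is the arc-cosine kernel of Cho and Saul (2009). Since $|Z_+-Z'_+|+|Z_--Z'_-|=|Z-Z'|$, we also have
$$\frac{\mathbb E|Z_+-Z'_+|}{2\,\mathbb EZ_+}=\sin\frac\varphi2. \tag{3}$$

We use two standard Gaussian identities. The first is the second-order Stein formula (Bellec and Zhang, 2021). If $b$ is standard normal in $\mathbb R^n$ and $y\colon\mathbb R^n\to\mathbb R^n$ is Lipschitz with Jacobian $J$, then
$$\mathbb E\big(b\cdot y(b)-\operatorname{tr}J(b)\big)^2=\mathbb E|y(b)|^2+\mathbb E\operatorname{tr}\big(J(b)^2\big). \tag{4}$$

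The second is the Kac–Rice formula (Azaïs and Wschebor, 2009, Chapter 6). Let $F$ be a smooth Gaussian field from an open subset of $\mathbb R^k$ to $\mathbb R^k$ such that $F(t)$ has a density $f_t$ for every $t$. Then the expected number of zeros of $F$ in a Borel set $B$ is
$$\int_B f_t(0)\,\mathbb E\big[\,|\det F'(t)|\;\big|\;F(t)=0\big]\,dt.$$
Zeros may be counted with weights, which then appear inside the conditional expectation. The formula applies to sections of vector bundles by passing to local coordinates and orthonormal frames.

## 3 Correlated Games

Let $\xi,\xi'$ be random variables with variance $1$ and correlation $\rho$ such that $(\xi,\xi')$ and $(-\xi,-\xi')$ have the same distribution. A *correlated pair* of games $(G,G')$ is obtained by taking $(G_{ij},G'_{ij})$, $i<j$, to be independent copies of $(\xi,\xi')$. Its distribution is invariant under relabeling the actions and under $(G,G')\mapsto(DGD,DG'D)$.

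The pair is *regular* if both games have regular distributions for every $n$. This holds if each of $\xi,\xi'$ is absolutely continuous (Brandl, 2017) or takes only the values $\pm1$ (Fisher and Ryan, 1992). We denote the optimal strategies by $p,p'$ and their supports by $S,S'$, and we put
$$x=p/|p|,\qquad x'=p'/|p'|.$$

Equation (1) says that $r=\cos\theta$ satisfies $r=\rho\kappa(r)$. We have $\kappa(-1)=0$, $\kappa(1)=1$, and $\kappa'(r)=1-\varphi/\pi\in(0,1)$ for $|r|<1$. Hence $r-\rho\kappa(r)$ is strictly increasing and has exactly one zero in $[-1,1]$. So (1) defines a continuous function $\theta(\rho)$. Since $\mu(\varphi)\sim\varphi^3/(3\pi)$ as $\varphi\to0$, we get $\theta(1-\varepsilon)\sim(3\pi\varepsilon)^{1/3}$.

Optimal strategies are sensitive to the payoffs, so we first study a more stable problem. Fix $u>0$, and let $M=G/\sqrt n$ and $b\in\mathbb R^N$. The *damped solution* $y=y(b)$ is defined by
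$$y\ge0,\qquad w:=uy-My-b\ge0,\qquad y\cdot w=0. \tag{5}$$
It exists and is unique because $uI-M$ is positive definite (Cottle et al., 1992, Theorem 3.1.6). Two solutions satisfy $(y-\tilde y)\cdot(w-\tilde w)\le0$. By skew-symmetry,
$$u|y(b)-y(\tilde b)|^2\le(b-\tilde b)\cdot(y(b)-y(\tilde b)),\qquad u|y(b)|^2=b\cdot y(b). \tag{6}$$
In particular, $y$ is $1/u$-Lipschitz and $|y(b)|\le|b|/u$.

From now on, $b$ and $b'$ are standard normal vectors, independent of each other and of $(G,G')$. We write $y$ and $y'$ for the damped solutions for $(G,b)$ and $(G',b')$.

We will extend the games by a fresh action $0$ and mark the extended objects with a hat. Thus $\hat G_{j0}=g_j=-\hat G_{0j}$ and $\hat G'_{j0}=g'_j=-\hat G'_{0j}$, where the $(g_j,g_j')$ are new independent copies of $(\xi,\xi')$. The vectors $\hat b,\hat b'$ have new standard normal entries $b_0,b'_0$. We keep the normalization $\hat M=\hat G/\sqrt n$ and write $\bar g=g/\sqrt n$. In the extended problem all $n+1$ actions are exchangeable.

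The variables $(g\cdot v)^2$, over all $n$ and all unit vectors $v$, are uniformly integrable. Indeed, truncation splits $g\cdot v$ into a part with bounded fourth moment and a part with arbitrarily small variance.

## 4 The Results

### 4.1 Fixed correlation

In this subsection the distribution of $(\xi,\xi')$ is fixed, the pair is regular, and limits are taken as $n\to\infty$ with $u$ fixed. The first lemma describes how the old actions react to the fresh one.

**Lemma 1.** *Let $F(t)=\bar g\cdot\big(y(b+t\bar g)-y(b)\big)$ and $\sigma^2=|y|^2/n$. For every $T>0$,*
$$\sup_{0\le t\le T}|F(t)-tu\sigma^2|=o_P(1).$$

*Proof.* Let $J(b)$ be the Jacobian of $y$, which exists almost everywhere and has norm at most $1/u$. Put
$$\Delta(b)=\bar g^{T}J(b)\bar g-u|y(b)|^2/n.$$
We first show that $\Delta(b)=o_P(1)$. The matrix $J(b)$ is independent of $g$. The off-diagonal part of $\bar g^TJ\bar g$ has second moment at most $2/(u^2n)$. Moreover, $\frac1n\sum_jJ_{jj}(g_j^2-1)\to0$ in $L^1$, by truncating $g_j^2$. Hence $\bar g^TJ\bar g=\frac1n\operatorname{tr}J+o_P(1)$. By (4) and (6), $\operatorname{tr}J-u|y|^2$ has second moment at most $2n/u^2$. So $\Delta(b)=o_P(1)$.

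Now condition on $G$ and $g$, with $|\bar g|^2\le2$. For $t\le T$, the density of $b+t\bar g$ with respect to the distribution of $b$ has second moment $e^{t^2|\bar g|^2}\le e^{2T^2}$. The Cauchy–Schwarz inequality therefore gives $\Delta(b+t\bar g)=o_P(1)$, uniformly in $t\le T$. These variables are bounded on the event $\{|\bar g|^2\le2,\ |b|^2\le2n\}$, whose probability tends to $1$. Thus $\int_0^T|\Delta(b+t\bar g)|\,dt=o_P(1)$.

Almost surely, $F(t)=\int_0^t\bar g^TJ(b+t'\bar g)\bar g\,dt'$. The claim follows because $|y(b+t\bar g)|^2-|y(b)|^2=O_P(\sqrt n)$, uniformly in $t\le T$. ∎

Define $\sigma_u>0$ and $\rho_u$ by
$$2u^2\sigma_u^2(1+\sigma_u^2)=1,\qquad \rho_u=\frac{\rho\,\sigma_u^2}{1+\sigma_u^2}.$$
As $u\to0$, we have $\sigma_u\to\infty$ and $\rho_u\to\rho$.

**Proposition 2.** *The empirical distribution of $(y_j,y'_j)_{j\in N}$ converges in $W_2$, in probability, to the distribution of $\sqrt2\,\sigma_u(Z_+,Z'_+)$, where $Z,Z'$ have correlation $\cos\theta(\rho_u)$. Moreover, $\max_jy_j=o_P(\sqrt n)$. Finally, with $h=b_0-\bar g\cdot y$,*
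$$\hat y_0-\frac{h_+}{u(1+\sigma_u^2)}\to0\quad\text{in }L^2. \tag{7}$$

*Proof.* Let $t=\hat y_0$. The conditions (5) for the actions in $N$ say that $\hat y_N=y(b+t\bar g)$. For action $0$ they say that
$$t\ge0,\qquad ut+F(t)-h\ge0,\qquad t\,(ut+F(t)-h)=0.$$
By (6), $F(t)\ge0$. Hence $t\le h_+/u$ and $ut+F(t)=h_+$. Since $|y|\le|b|/u$ and $g$ is independent of $(G,b)$, the variables $h^2$ are uniformly integrable, and so are the variables $t^2$. Lemma 1 now gives
$$\hat y_0=\frac{h_+}{u(1+\sigma^2)}+o_P(1),\qquad |\hat y_N-y|\le\frac{t|\bar g|}{u}=O_P(1). \tag{8}$$
By exchangeability, the variables $\hat y_j^2$ are uniformly integrable. Together with (8), this yields $\max_jy_j=o_P(\sqrt n)$. It also shows that $\frac1n\sum_jy_j^2\mathbf 1\{y_j>K\}$ is small in probability when $K$ and $n$ are large. The same statements hold for the second game.

Let $\tau=y\cdot y'/n$. By Lindeberg's theorem, the conditional distribution of $(h,h')$ given $(G,G',b,b')$ is asymptotically that of a centered normal pair $(H,H')$ with variances $1+\sigma^2$ and $1+\sigma'^2$ and covariance $\rho\tau$. For a bounded Lipschitz function $\psi$, put
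$$\Psi=\mathbb E_{H,H'}\,\psi\Big(\frac{H_+}{u(1+\sigma^2)},\frac{H'_+}{u(1+\sigma'^2)}\Big),\qquad X=\frac1n\sum_{j\in N}\psi(y_j,y'_j)-\Psi.$$
Here $\Psi$ is a bounded continuous function of $(\sigma^2,\sigma'^2,\tau)$. Define $\hat\Psi$ and $\hat X$ in the same way, using averages over all $n+1$ actions. By (8), both $\hat\Psi-\Psi$ and $\hat X-X$ are $o_P(1)$. Hence
$$\mathbb E\hat X^2=\mathbb E\big[\hat X\,(\psi(\hat y_0,\hat y'_0)-\hat\Psi)\big]=\mathbb E\big[X\,(\psi(\hat y_0,\hat y'_0)-\Psi)\big]+o(1)=o(1).$$
The first equality holds by exchangeability. The last one follows from (8) by conditioning on $(G,G',b,b')$. So $X=o_P(1)$. By the tail estimate above, this extends to $\psi(v,v')=v^2$, $v'^2$, and $vv'$.

The choice $\psi=v^2$ gives
$$\sigma^2=\frac1{2u^2(1+\sigma^2)}+o_P(1).$$
Therefore $\sigma\to\sigma_u$ in probability, and likewise $\sigma'\to\sigma_u$. The choice $\psi=vv'$ gives $\tau=\sigma_u^2\kappa(r)+o_P(1)$, where $r$ is the correlation of $H$ and $H'$. Since $r=\rho\tau/(1+\sigma_u^2)+o_P(1)$, we obtain $r=\rho_u\kappa(r)+o_P(1)$. Thus $r\to\cos\theta(\rho_u)$ in probability. This identifies the limit of the empirical distribution. Lastly, (7) follows from (8) and uniform integrability. ∎

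The next lemma says that a fresh action can tell two vectors apart as soon as one of them is spread out.

**Lemma 2.** *For every $\gamma>0$ there is $c>0$ with the following property. If $a,v\in\mathbb R^n$ are nonnegative unit vectors with $\max_ja_j\le c$ and $\mathbb E[(g\cdot a)_-(g\cdot v)_+]\le c$, then $a\cdot v\ge1-\gamma$.*

*Proof.* Otherwise there is a sequence of pairs $(a,v)$ along which $\eta:=\max_ja_j\to0$, the expectation tends to $0$, and $a\cdot v\to\beta\in[0,1)$. Let $I=\{j:v_j^2>\eta\}$. Then $|I|\le1/\eta$, so $|a_I|^2\le\eta$.

Outside $I$, the coefficients of both vectors tend to $0$ uniformly. So the corresponding parts of $g\cdot a$ and $g\cdot v$ are asymptotically jointly normal, and they are independent of $g_I\cdot v_I$. Along a subsequence, $(g\cdot a,g\cdot v)$ thus converges in distribution to $(Z,\beta Z+V)$, where $Z$ is standard normal and $V$ is symmetric and independent of $Z$.

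Uniform integrability gives $\mathbb EV^2=1-\beta^2>0$. Hence $\mathbb P(V>0)>0$ and $\mathbb E[Z_-(\beta Z+V)_+]>0$. This contradicts Fatou's lemma. ∎

**Proposition 3.** *Let $a=y/|y|$, defined as an arbitrary nonnegative unit vector if $y=0$. For every $\gamma>0$,*
$$\lim_{u\to0}\limsup_{n\to\infty}\mathbb P(a\cdot x<1-\gamma)=0.$$

*Proof.* Let $\hat x$ be the optimal strategy of $\hat G$, scaled to unit norm, and let $\hat s=-\hat G\hat x\ge0$. By skew-symmetry,
$$0\le\hat x\cdot\hat w=u\,\hat x\cdot\hat y-\frac{\hat y\cdot\hat s}{\sqrt n}-\hat x\cdot\hat b.$$
Thus $\hat y\cdot\hat s\le\sqrt n\,(u|\hat y|+|\hat b|)\le2\sqrt n\,|\hat b|$. Exchangeability gives $\mathbb E[\hat y_0\hat s_0]\le2$.

If $g\cdot x>0$, then $p$, extended by $0$, is optimal in $\hat G$. In this case $\hat s_0=g\cdot x$ by uniqueness. So $\hat s_0\ge(g\cdot x)_+$ in any case. Since $\mathbb E(g\cdot x)^2=1$, we deduce from (7) that
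$$\mathbb E[h_+(g\cdot x)_+]\le2u(1+\sigma_u^2)+o(1).$$
By Jensen's inequality, the average of $h_+$ over $b_0$ is at least $\sigma\,(g\cdot a)_-$. As $\sigma\to\sigma_u$ in $L^1$, it follows that
$$\limsup_{n\to\infty}\mathbb E[(g\cdot a)_-(g\cdot x)_+]\le\frac{2u(1+\sigma_u^2)}{\sigma_u}=\frac{\sqrt{2(1+\sigma_u^2)}}{\sigma_u^2}.$$
The right-hand side tends to $0$ as $u\to0$. The vectors $a$ and $x$ are independent of $g$, and $\max_ja_j=o_P(1)$ by Proposition 2. Now apply Lemma 2 conditionally on $(G,b)$ and use Markov's inequality. ∎

Our first main result follows from Propositions 1, 2, and 3.

**Theorem 1.** *Let $(G,G')$ be a regular correlated pair, with a fixed distribution of $(\xi,\xi')$ of correlation $\rho\in[-1,1]$. Let $\theta$ solve (1), and let $Z,Z'$ be jointly normal, each standard, with correlation $\cos\theta$. As $n\to\infty$, the following hold in probability.*

1. *The empirical distribution of $(np_j,np'_j)_{j\in N}$ converges in $W_2$ to the distribution of $\sqrt{2\pi}\,(Z_+,Z'_+)$.*
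2. *$d(p,p')\to\sin(\theta/2)$.*
3. *$|S\,\triangle\,S'|/n\to\theta/\pi$.*

*Proof.* Let $a'=y'/|y'|$. The empirical distributions of $\sqrt n(x_j,x'_j)$ and $\sqrt n(a_j,a'_j)$ are at $W_2$-distance at most $|x-a|+|x'-a'|$. Apply Propositions 2 and 3 and let $u\to0$. This shows that the former converges to the distribution of $\sqrt2(Z_+,Z'_+)$. In particular, $\sum_jx_j/\sqrt n\to1/\sqrt\pi$. Since $p=x/\sum_jx_j$, and similarly for $p'$, the first statement follows. The second follows from the first and (3).

By Proposition 1 and the first statement, for every $\eta>0$,
$$\frac1n|\{j:0<np_j\le\eta\}|\to\frac12-\mathbb P(\sqrt{2\pi}Z>\eta).$$
The right-hand side tends to $0$ with $\eta$, and the same holds for $p'$. We may therefore replace the supports by $\{j:np_j>\eta\}$ and $\{j:np'_j>\eta\}$, apply the first statement, and let $\eta\to0$. This gives $|S\triangle S'|/n\to\mathbb P(ZZ'<0)=\theta/\pi$. ∎

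### 4.2 Vanishing noise

Now let $(\xi,\xi')$ be jointly normal with correlation $\rho=1-\varepsilon$, where $\varepsilon>0$ may depend on $n$. The letter $C$ denotes absolute constants whose value may change from line to line.

Let $\Gamma_k$ be a skew-symmetric $k\times k$ matrix with independent standard normal entries above the diagonal. Its distribution is invariant under orthogonal changes of basis. For even $k$, rotating the first column onto a coordinate axis shows inductively that $\det\Gamma_k$ is distributed as a product of independent $\chi^2$ variables with $1,3,\dots,k-1$ degrees of freedom. Hence
$$\mathbb E\det\Gamma_k=(k-1)!!,\qquad\mathbb E(\det\Gamma_k)^2=(k+1)\,((k-1)!!)^2. \tag{9}$$
For a subspace $W$, we write $G[W]$ for the matrix of the bilinear form $G$ in an orthonormal basis of $W$.

Under $\mathbb P_r$, let $(z_j,z'_j)$, $j\in N$, be independent pairs of standard normal variables with correlation $r$. Let $\tilde p,\tilde p'$ be the strategies proportional to $z_+$ and $z'_+$, and let
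$$A=\sum_j(z_jz'_j)_-,\qquad \Lambda_r=\frac{\rho\,(A-\varepsilon nr/\rho)^2-\varepsilon A^2}{2\varepsilon n(1-r^2)}.$$
Events concerning $(\tilde p,\tilde p')$ are understood to fail if $z_+$ or $z'_+$ vanishes.

**Proposition 4.** *Let $n^{-3}\le\varepsilon\le1/4$. For every measurable set $\mathcal B$ of pairs of strategies,*
$$\mathbb P\big((p,p')\in\mathcal B\big)\le o(1)+n^C\sup_{0\le r\le\rho}\mathbb E_r\big[e^{-\Lambda_r}\mathbf 1\{(\tilde p,\tilde p')\in\mathcal B\}\big],$$
*where the term $o(1)$ does not depend on $\mathcal B$.*

*Proof.* Put $s=-Gx$, $s'=-G'x'$, $m=|S|$, and $m'=|S'|$. By Proposition 1 and $|s|\le\|G\|_F$, with probability $1-o(1)$,
$$|m-n/2|,\ |m'-n/2|\le\sqrt{n\log n},\qquad|s|,\ |s'|\le2n. \tag{10}$$
We restrict attention to this event. On it, $x\ne x'$ almost surely: given $G$, the equation $(G'x)_j=0$ has probability $0$ for $j\in S$.

*The density.* Fix odd sets $S,S'$. Consider the manifold of points $(x,s,x',s')$ with $x\ne x'$, where $x$ is a positive unit vector in $\mathbb R^S$, $s$ is a positive vector in $\mathbb R^{N\setminus S}$, and similarly for $x',s'$. Pairs of optimal strategies correspond to zeros of $(Gx+s,\,G'x'+s')\in x^\perp\times x'^\perp$.

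Let $W=\mathbb R^S\cap x^\perp$ and $W'=\mathbb R^{S'}\cap x'^\perp$. With respect to $x^\perp=W\oplus\mathbb R^{N\setminus S}$, the derivative of $Gx+s$ at a zero is block triangular with diagonal blocks $G[W]$ and $I$. By the Kac–Rice formula, $(x,s,x',s')$ has density $f_1f_2$. Here $f_1$ is the density of $(Gx,G'x')$ at $(-s,-s')$, and
$$f_2=\mathbb E\big[\det G[W]\,\det G'[W']\;\big|\;Gx=-s,\ G'x'=-s'\big].$$

*The first factor.* For fixed vectors $v_1,\dots,v_4$, we have
$$\operatorname{Cov}(v_1^TGv_2,\,v_3^TG'v_4)=\rho\big((v_1\cdot v_3)(v_2\cdot v_4)-(v_1\cdot v_4)(v_2\cdot v_3)\big). \tag{11}$$
The same formula without the factor $\rho$ holds if $G'$ is replaced by $G$. Let $q=x\cdot x'\in[0,1)$ and $r=\rho q$. Define unit vectors $e\perp x$ and $e'\perp x'$ by
$$x'=qx+\sqrt{1-q^2}\,e,\qquad x=qx'+\sqrt{1-q^2}\,e'.$$
Then $e\cdot e'=-q$. By (11), the components of $Gx$ and $G'x'$ orthogonal to $x$ and $x'$ form $n-2$ independent standard normal pairs with correlation $r$. The remaining pair $(e^TGx,\,e'^TG'x')$ is independent of these and has correlation $-\rho$. With $\alpha=e\cdot s$, $\alpha'=e'\cdot s'$, and $Q=|s|^2+|s'|^2-2r\,s\cdot s'$, we get
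$$f_1=\frac{(2\pi)^{-(n-1)}}{(1-r^2)^{(n-2)/2}(1-\rho^2)^{1/2}}\exp\Big(-\frac{Q-(\alpha^2+\alpha'^2+2rq\alpha\alpha')}{2(1-r^2)}-\frac{\alpha^2+\alpha'^2+2\rho\alpha\alpha'}{2(1-\rho^2)}\Big).$$

*The second factor.* Choose a subspace $W_0\subseteq W\cap x'^\perp$ of dimension $m-2$ and a unit vector $v\in W$ orthogonal to $W_0$. By (11), $G[W_0]$ is distributed as $\Gamma_{m-2}$ and is independent of $(Gx,G'x',Gv)$. Expand the Pfaffian of $G[W]$ along the row of $v$ and apply the Cauchy–Schwarz inequality. This bounds $\det G[W]$ by $|Gv|^2$ times the sum of the $m-2$ principal minors of $G[W_0]$ of size $m-3$.

The covariance matrix of $(Gx,G'x')$ on $x^\perp\times x'^\perp$ has eigenvalues $1\pm r$ and $1\pm\rho$, all of which are at least $\varepsilon$. So, under the conditioning in $f_2$, every coordinate of $Gv$ is normal with variance at most $1$ and with mean at most $(|s|+|s'|)/\sqrt\varepsilon\le n^C$ in absolute value. By (9), the conditional second moment of $\det G[W]$ is at most $n^C((m-2)!!)^2$. The same argument applies to $G'$. The Cauchy–Schwarz inequality and Stirling's formula now give
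$$f_2\le n^C\exp\Big(\frac m2\log m-\frac m2+\frac{m'}2\log m'-\frac{m'}2\Big).$$
Let $R_0=\sqrt{n/2}$. Using $\log t\le t-1$ and (10), we have
$$\frac m2\log\frac{2m}n-\frac m2+\frac n4\le\frac{(m-n/2)^2}{n}\le\log n.$$
Consequently,
$$f_2\le n^CR_0^{m+m'-2}\exp(-n/2). \tag{12}$$

*Completing the square.* Write $z=Rx-s$ and $z'=R'x'-s'$ with $R,R'>0$, so that $A=R\,x\cdot s'+R'x'\cdot s$. In these coordinates, $\mathbb P_r$ has density
$$\tilde f_r=\frac{R^{m-1}R'^{m'-1}}{(2\pi)^n(1-r^2)^{n/2}}\exp\Big(-\frac{R^2+R'^2-2rqRR'+Q+2rA}{2(1-r^2)}\Big).$$
Take $R=R'=R_0$ and $r=\rho q$. By (12), $f_1f_2\le n^C\exp(\Xi)\,\tilde f_r$, where
$$\Xi=-\frac n2+\frac{n(1-rq)+2rA+\alpha^2+\alpha'^2+2rq\alpha\alpha'}{2(1-r^2)}-\frac{\alpha^2+\alpha'^2+2\rho\alpha\alpha'}{2(1-\rho^2)}.$$
Collecting terms gives
$$2(1-r^2)\,\Xi=-\rho\varepsilon q^2n+2\rho qA-\frac{\rho(1-q^2)}{\varepsilon}\cdot\frac{(\alpha+\alpha')^2}2+\frac{\rho(1-q^2)}{1+\rho}\cdot\frac{(\alpha-\alpha')^2}2.$$
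Now $\sqrt{1-q^2}\,\alpha=x'\cdot s\ge0$ and $\sqrt{1-q^2}\,\alpha'=x\cdot s'\ge0$. Thus
$$(1-q^2)\frac{(\alpha-\alpha')^2}2\le(1-q^2)\frac{(\alpha+\alpha')^2}2=\frac{A^2}n.$$
It follows that
$$2(1-r^2)\,\Xi\le-\frac{\rho(A-\varepsilon qn)^2}{\varepsilon n}+\frac{A^2}n,$$
that is, $\Xi\le-\Lambda_r$. We have shown that
$$f_1f_2\le n^Ce^{-\Lambda_r}\tilde f_r\qquad\text{at }R=R'=R_0,\ r=\rho q. \tag{13}$$

*Integration.* For $0\le r\le\rho$ we have $1-r^2\ge\varepsilon\ge n^{-3}$. By (10), the partial derivatives of $\log\tilde f_r-\Lambda_r$ with respect to $R,R',r$ are therefore bounded by $n^C$ for $R,R'\in[R_0,R_0+1]$. Let $\eta$ be a sufficiently small fixed negative power of $n$. Up to a factor $2$, the inequality in (13) then persists for $R,R'\in[R_0,R_0+\eta]$ and for $r$ in an interval of length $\eta$ in $[0,\rho]$ that contains $\rho q$.

Average over these three variables, integrate over the points $(x,s,x',s')$ that satisfy (10) and correspond to $\mathcal B$, and sum over $S,S'$. The result is at most
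$$2\eta^{-3}n^C\int_0^\rho\mathbb E_r\big[e^{-\Lambda_r}\mathbf 1\{(\tilde p,\tilde p')\in\mathcal B\}\big]\,dr,$$
which proves the claim. ∎

The weight $e^{-\Lambda_r}$ forces $A$ to be close to $\varepsilon nr/\rho$, while under $\mathbb P_r$ it is close to $n\mu(\varphi)$. Equating the two recovers (1). The proof of our second main result makes this precise.

**Theorem 2.** *Let $(G,G')$ be a correlated pair with jointly normal payoffs of correlation $1-\varepsilon$. If $\varepsilon\to0$ and $n\varepsilon^{1/3}/\log n\to\infty$, then, in probability,*
$$\frac{|S\,\triangle\,S'|}{n\,\varepsilon^{1/3}}\to\Big(\frac3{\pi^2}\Big)^{1/3},\qquad\frac{d(p,p')}{\varepsilon^{1/3}}\to\frac{(3\pi)^{1/3}}2.$$

*Proof.* Let $\theta_0=(3\pi\varepsilon)^{1/3}$ and $k=n\theta_0$, and fix $\delta\in(0,1/2)$. Let $\mathcal B$ be the set of pairs of strategies for which $|S\triangle S'|/(k/\pi)$ or $d(p,p')/(\theta_0/2)$ differs from $1$ by more than $2\delta$. Below, $n$ is large and $c$ denotes positive constants that depend only on $\delta$. Since $k/\log n\to\infty$, Proposition 4 reduces the theorem to the bound
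$$\mathbb E_r\big[e^{-\Lambda_r}\mathbf 1\{(\tilde p,\tilde p')\in\mathcal B\}\big]\le e^{-ck}\qquad\text{for }0\le r\le\rho. \tag{14}$$

Write $r=\cos\varphi$ with $0<\varphi\le\pi/2$, and let $t=A/(\varepsilon n)$. Then
$$\Lambda_r=\frac{\varepsilon n}{2\sin^2\varphi}\big(\rho(t-r/\rho)^2-\varepsilon t^2\big).$$
The expression in parentheses is at least $-2\varepsilon$, and $\sin^2\varphi\ge\varepsilon$. So $\Lambda_r\ge-\varepsilon n$, and $\varepsilon n=o(k)$. To prove (14), it thus suffices to show the following: outside an event of $\mathbb P_r$-probability $e^{-ck}$, either $\Lambda_r\ge ck$ or $(\tilde p,\tilde p')\notin\mathcal B$.

In the polar representation of Section 2, $(ZZ')_-$ is nonzero on a set of angles of probability $\varphi/\pi$, and it is at most $L^2\varphi^2/4$. Its $j$th moment is therefore at most $(\varphi/\pi)\,j!\,(\varphi^2/2)^j$. Bernstein's inequality gives, for $\lambda>0$,
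$$\mathbb P_r\big(|A-n\mu(\varphi)|\ge\lambda\big)\le2\exp\Big(-c\min\Big\{\frac{\lambda^2}{n\varphi^5},\frac\lambda{\varphi^2}\Big\}\Big). \tag{15}$$
Note that $\mu$ is increasing and $c\varphi^3\le\mu(\varphi)\le\varphi^3/(3\pi)$.

First let $\varphi\le(1-\delta)\theta_0$. Then $\mu(\varphi)\le(1-\delta)\varepsilon$. By (15) with $\lambda=\delta\varepsilon n/2$, we have $t\le1-\delta/2$ outside an event of probability $e^{-ck}$. Since $r/\rho=1-o(1)$, this implies $\Lambda_r\ge c\varepsilon n/\theta_0^2\ge ck$.

Next let $\varphi\ge(1+\delta)\theta_0$. Then $\mu(\varphi)\ge(1+2\delta)\varepsilon$. By (15), we have $A\ge(1-\delta/2)n\mu(\varphi)$ outside an event of probability $e^{-cn\varphi}\le e^{-ck}$. In that case $t\ge1+\delta$, so $t-r/\rho\ge\delta t/2$. Hence
$$\Lambda_r\ge\frac{c\,\varepsilon n\,t}{\varphi^2}=\frac{cA}{\varphi^2}\ge cn\varphi\ge ck.$$

Lastly, let $|\varphi/\theta_0-1|\le\delta$. The number of actions in exactly one of the supports of $\tilde p,\tilde p'$ is binomial with parameters $n$ and $\varphi/\pi$. So it lies within $2\delta k/\pi$ of $k/\pi$ outside an event of probability $e^{-ck}$. For the distance, let $T=\sum_j(z_j)_+$ and $T'=\sum_j(z'_j)_+$. Then
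$$\Big|d(\tilde p,\tilde p')-\frac1{2T}\sum_j|(z_j)_+-(z'_j)_+|\Big|\le\frac{|T-T'|}{2T}.$$
Each of $T$, $(T-T')/\varphi$, and $\sum_j|(z_j)_+-(z'_j)_+|/\varphi$ is a sum of $n$ i.i.d. variables with uniformly sub-Gaussian tails. By (3), $d(\tilde p,\tilde p')/\sin(\varphi/2)$ is thus within $\delta/2$ of $1$ outside an event of probability $e^{-cn}$. Hence $(\tilde p,\tilde p')\notin\mathcal B$ outside an event of probability $e^{-ck}$. ∎

We now show that the range of $\varepsilon$ in Theorem 2 is best possible up to the logarithmic factor.

**Proposition 5.** *If the payoffs are jointly normal with correlation $1-\varepsilon$ and $n\varepsilon^{1/3}\to0$, then $\mathbb P(S=S')\to1$.*

*Proof.* Write $\rho=\cos\beta$, so that $\beta=o(n^{-3/2})$. Fix a set $T$ of odd size $m$. Let $v,v'$ be unit vectors spanning the kernels of $G_T$ and $G'_T$, extended by $0$ outside $T$. Choose the sign of $v$ uniformly at random, and the sign of $v'$ so that $v\cdot v'=\cos\psi$ with $\psi\in[0,\pi/2]$. Let $\zeta=v-Gv$ and $\zeta'=v'-G'v'$. Almost surely these vectors have no zero entry.

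The optimal strategy of $DGD$ has support $T$ exactly if $D\zeta>0$ or $D\zeta<0$. Averaging over $D$ gives
$$\mathbb P(S=S'=T)\ge2^{-(n-1)}\,\mathbb P(\zeta_j\zeta'_j>0\text{ for all }j).$$
Given $\psi$, the probability of $\zeta_j\zeta'_j<0$ is $\psi/\pi$ for $j\in T$, by rotation invariance. For $j\notin T$ it is $\arccos(\cos\beta\cos\psi)/\pi\le(\beta+\psi)/\pi$. There are $2^{n-1}$ sets $T$, so it suffices to show that $n\psi=o_P(1)$ uniformly in $T$. We may assume that $m\ge3$.

Let $W=\mathbb R^T\cap v^\perp$ and $B=G[W]$. Apply the Kac–Rice formula to the field $v\mapsto G_Tv$ on the unit sphere. It shows that, up to orthogonal conjugation, $B$ is distributed as $\Gamma_{m-1}$ weighted by its determinant. The off-diagonal entries of $B^{-1}$ are ratios of Pfaffians, so (9) gives
$$\mathbb E\|B^{-1}\|_F^2=\frac{(m-1)(m-2)\,(m-4)!!}{(m-2)!!}=m-1.$$

Write $G'_T/\rho=G_T+\Gamma\tan\beta$, where $\Gamma$ is an independent copy of $G_T$. Since $\|\Gamma\|=O_P(\sqrt n)$, we have $\|\Gamma\|\,\|B^{-1}\|\tan\beta\le1/2$ with probability tending to $1$. Solving $G'_Tv'=0$ on $W$ then yields
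$$\tan\psi=\tan\beta\,\big|(B+\Gamma[W]\tan\beta)^{-1}\Gamma v\big|,$$
and the inverse has Frobenius norm at most $2\|B^{-1}\|_F$. Given $G$ and $\Gamma[W]$, the vector $\Gamma v$ is standard normal in $W$. Hence $\psi=O_P(\beta\sqrt n)=o_P(1/n)$. ∎

We close with two observations on the assumptions. Unlike Proposition 1, Theorem 1 does not follow from symmetry and regularity alone. Let $G$ have independent standard normal payoffs, and let $G'_{ij}=\lambda_iG_{ij}\lambda_j$, where the $\lambda_i$ are i.i.d., positive, bounded, nonconstant, and independent of $G$. Both distributions are symmetric and regular, and the correlation of corresponding payoffs is $(\mathbb E\lambda_1)^2/\mathbb E\lambda_1^2<1$. Yet $p'$ is proportional to $(p_j/\lambda_j)_j$, so the supports always agree.

Similarly, Theorem 2 does not extend to all correlated pairs over the whole range of $\varepsilon$. If each edge of a random tournament is reversed with probability $n^{-5/2}$, then $n\varepsilon^{1/3}/\log n\to\infty$, but with probability tending to $1$ no edge is reversed at all. We have not determined how small $\varepsilon$ may be for tournaments. For normal payoffs, we leave open the window in which $n\varepsilon^{1/3}$ lies between a constant and a multiple of $\log n$.
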